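# Separate Oracle Complexities of Composite Problems Are Inverse Distances to Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $Mu+WT(u)=b$ in Euclidean spaces of unbounded dimension. Known scalar matrices $M,W$ connect $m$ black boxes, each of which appears once. A box is the gradient of a smooth, possibly nonconvex function, a Lipschitz operator, a monotone Lipschitz operator, or a matrix with singular values in $[\sigma,1]$, $\sigma\le\frac12$. Let $\delta_i$ be the size of the smallest perturbation of box $i$ that makes some linear instance singular. For gradients and matrices, the symmetric part of a perturbation is measured by the square root of its norm. We prove that for every well-posed structure with $\delta_i<1$, the optimal number of calls to box $i$ is $\Theta(\delta_i^{-1}\log\frac1\varepsilon)$. Here $\varepsilon\le10^{-4}$ is the relative error in a suitable weighted norm, and the constants do not depend on the structure. The lower bound holds for randomized methods on linear instances. The upper bound is attained by a deterministic fixed-step method, whose coefficients are shown to exist by duality. For square systems, one method attains all $m$ bounds within a factor $\mathcal O(m)$. Without well-posedness, we show that the optimal error in estimating a linear function of the solution either decays at least geometrically or is $N^{-\alpha}$, up to logarithms, for a rational $\alpha\ge0$. We apply the formula to bilinear saddle point problems with nonconvex composites and dominant coupling, and to affine constraints given by a product of matrices.

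## 1 Introduction

We consider the composite problem

$$
Mu+WT(u)=b,\qquad T(u)=\big(T_1(u_1),\dots,T_m(u_m)\big). \tag{1}
$$

The unknown $u=(u_1,\dots,u_m)$ is a tuple of $n$ vectors of $H=\mathbb R^d$. The real matrices $M,W$ have $n$ columns and act on such tuples by forming linear combinations. They are known, as is $b$. Each map $T_i$ is available only through its own oracle. Many problems studied under the name of *complexity separation* have this form.

**Saddle point problems.** Borodich et al. [1] ask how often each term of $\min_x\max_y p(x)+R(x,y)-q(y)$ has to be queried. For $R(x,y)=\langle y,Bx\rangle$, the optimality conditions

$$
\nabla p(x)+B^Ty=0,\qquad \nabla q(y)=Bx \tag{2}
$$

are an instance of (1) with three oracles. Affinely constrained minimization and bilinear games are further instances.

**Factored constraints.** In decentralized optimization with coupled constraints [5], the constraint matrix is built from data matrices and a communication matrix, which have different costs. A basic model is $\min p(x)$ subject to $B_r\cdots B_1x=c$, with one oracle per factor.

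**Splitting and fixed points.** Proximal maps with a fixed step are gradients of smooth functions, and resolvents are Lipschitz operators. So (1) also covers operator splitting and fixed points of networks of Lipschitz maps.

Optimal complexities have so far been found one structure at a time, each with its own algorithm and hard instance [2–7]. This raises the question:

> *Is there one rule that gives the optimal number of calls to each oracle, for every structure?*

We prove such a rule. It involves only the singularity of perturbed linear systems.

| Problem | Oracle | Optimal calls, divided by $\log\frac1\varepsilon$ | Reference |
|---|---|---|---|
| (2), strongly convex $p,q$ | $\nabla p$; $\nabla q$; $B$ | $\sqrt{L_p/\mu_p}$; $\sqrt{L_q/\mu_q}$; $L_B/\sqrt{\mu_p\mu_q}$ | [2, 3, 6] |
| $\min p(x)$, $B_1x=c$ | $\nabla p$; $B_1$ | $\sqrt\kappa$; $\sqrt\kappa\,\kappa_1$ | [4] |
| **Any well-posed (1)** | $T_i$ with $\delta_i<1$ | $1/\delta_i$ | **Theorem 3** |
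| (2), nonconvex $p,q$, dominant coupling | $\nabla p,\nabla q$; $B$ | $\frac{\sqrt{L_pL_q}}{\sigma_B\sqrt{\gamma_p\gamma_q}}$; $\frac{L_B\sqrt{L_pL_q}}{\sigma_B^2\sqrt{\gamma_p\gamma_q}}$ | **Corollary 1** |
| $\min p(x)$, $B_r\cdots B_1x=c$ | $\nabla p$; $B_j$ | $\sqrt\kappa$; $\sqrt\kappa\,\kappa_1\cdots\kappa_j$ | **Corollary 2** |

*Table 1. Orders of separate oracle complexities. Section 3 gives the notation and the restrictions on the parameters.*

### 1.1 Contributions and related works

All results concern the four oracle types of Assumption 1 and are worst-case over the dimension.

- **A formula for every structure.** In a well-posed structure, the cost of oracle $i$ is the inverse of its distance $\delta_i$ to ill-posedness, provided $\delta_i<1$. The whole problem need not be convex or monotone. The closest earlier results, by Kovalev and Borodich [6] and Podlipnova et al. [7], give matching bounds for three-term convex-concave problems.
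- **Linear instances are the hardest.** For this cost, nonlinearity adds at most an absolute constant factor. Randomization and function values save at most such a factor.
- **All oracles together.** Joint perturbations determine the optimal running time when the oracles work concurrently, with constants independent of $m$. For square systems, the individual optima are attained simultaneously within a factor $\mathcal O(m)$.
- **Sublinear rates.** Without well-posedness, the same perturbations determine the optimal exponent for estimating a linear function of the solution.

### 1.2 Preliminaries

**Notation.** Norms are Euclidean or spectral. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants only.

**Assumption 1.** Each $T_i:H^{k_i}\to H^{k_i}$ has one of the following types.

- *Gradient oracle:* $T_i=\nabla h$ is 1-Lipschitz.
- *Lipschitz oracle:* $T_i$ is 1-Lipschitz.
- *Monotone oracle:* $T_i$ is 1-Lipschitz and monotone.
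- *Matrix oracle:* $u_i=(x,y)\in H^k\times H^l$ and $T_i(x,y)=(B^Ty,Bx)$. All $d\min\{k,l\}$ singular values of $B$ lie in $[\sigma,1]$, for a given $\sigma\in[0,\frac12]$.

Other constants are absorbed in $M,W$. For example, a function has *curvature in* $[\mu,L]$, for any real $\mu<L$, when its gradient is $\frac{L+\mu}2I+\frac{L-\mu}2T_i$ for a gradient oracle $T_i$.

A *structure* consists of $M,W$ and the types. It is *square* if $M,W$ have $n$ rows. An *instance* consists of a dimension $d$, maps $T_i$ of these types with no relation imposed between them, and a vector $b$ for which (1) has a solution $u^*$.

We split $u$ into *blocks* $u^j$: the two arguments $x,y$ of each matrix oracle, and the whole argument of each other oracle. For weights $\lambda_j>0$, put $\|u\|_\lambda^2=\sum_j\lambda_j\|u^j\|^2$. Given a start $u^0$, an *$\varepsilon$-solution* is a point $\hat u$ with
$$\|\hat u-u^*\|_\lambda\le\varepsilon\|u^0-u^*\|_\lambda .$$
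A randomized method must return one with probability at least $\frac12$ on every instance.

**Definition 1.** A *perturbation* of oracle $i$ is a linear map $E$ on $H^{k_i}$. For a matrix oracle it must have the form $E(x,y)=(E_2^Ty,E_1x)$. Its *size* is

$$
|E|=\begin{cases}\|E\| &\text{for Lipschitz and monotone oracles},\\ \max\big\{\|E\|,\ \|\tfrac12(E+E^T)\|^{1/2}\big\}&\text{for gradient and matrix oracles}.\end{cases}
$$

For $s\in\mathbb R^m_+$, a *system of level $s$* is a map $\mathcal L=M+W\operatorname{diag}(A_i+E_i)$, in any dimension $d$, where $A_i$ is a linear oracle of the $i$-th type and $|E_i|\le s_i$. We call $s$ *safe* if every such system is injective. The *distance to ill-posedness* of oracle $i$ is

$$
\delta_i=\sup\{t\in[0,1]:\ (0,\dots,0,t,0,\dots,0)\text{ is safe}\},
$$

with $t$ in position $i$. We use $\delta_i$ under the following assumption.

**Assumption 2.** The structure is *well-posed*, that is, $0$ is safe.

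This is equivalent to uniqueness of the solution in every instance. The safe set is open in $\mathbb R^m_+$, so Assumption 2 gives $\delta_i>0$. Both facts are checked in Appendix A.1.

## 2 Optimal Algorithm

We first explain why singular perturbations govern complexity. We then state the upper and lower bounds, and finally drop Assumption 2.

### 2.1 Idea

Shift the problem so that $u^0=0$ and $T(0)=0$, and put $w^*=T(u^*)$. Let oracle $i$ be queried $N_i$ times, evenly over the time interval $[0,1]$. Let $V_t\subset H$ be the span of all vectors seen by time $t$, and let $Q_t$ project onto $V_t^\perp$.

Imagine an ideal method that always queries best approximations of the solution from $V_t$. Apply the cut-off operator $\chi=\int_0^1Q_t\,dt$ to (1). It annihilates $b$, so
$$M\chi u^*+W\chi w^*=0 .$$
The cut-off changes by only $1/N_i$ between two queries to $T_i$. If the method makes little progress, this forces $\chi w_i^*=(A_i+E_i)\chi u_i^*$ with $|E_i|=\mathcal O(1/N_i)$. For a symmetric oracle, the first-order error behaves like a commutator and is skew-symmetric. This explains the square root in Definition 1.

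Thus slow progress produces a singular perturbed system. Conversely, a singular perturbed system can be unrolled into a hard chain instance.

The ideal method uses $u^*$, but only through orthogonality conditions. Following the subspace-search elimination of Drori and Taylor [8], we replace these conditions by fixed linear combinations.

**Algorithm 1**

**Input:** $u^0$. **Parameters:** integers $N_1,\dots,N_m$ and a table of scalar coefficients.

For epochs $k=0,1,\dots,K-1$:

1. Evaluate $T(u^k)$. During this epoch, replace $T$ by $v\mapsto T(u^k+v)-T(u^k)$ and $b$ by $b-Mu^k-WT(u^k)$.
2. At each time $t\in\{0,\frac1{N_i},\dots,\frac{N_i-1}{N_i}\}$, form the *points* for oracle $i$ listed below. Their components are tabulated linear combinations of the components of $b$, earlier points, and available answers. The *answers* become available at time $t+\frac1{N_i}$.
3. At time $1$, form a point $\hat u$ in the same way. Set $u^{k+1}=u^k+\hat u$.

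**Output:** $u^K$.

| Oracle | Points | Answers | Residuals (used only in the analysis) |
|---|---|---|---|
| Lipschitz, monotone | $v$ | $T_i(v)$ | $v-u_i^*$ |
| matrix | $v,\ v'$ | $T_iv,\ T_i^2v,\ T_iv'$ | $v-u_i^*,\ \ v'-w_i^*$ |
| gradient | $v^+,\ v^-$ | $T_i(v^\pm)$ | $(1+N_i^{-2})(v^\pm-u_i^*)\pm(T_i(v^\pm)-w_i^*)$ |
| end of epoch | $\hat u$ | none | $\hat u-u^*$ |

### 2.2 Complexity

**Theorem 1.** *Under Assumption 1, let $s\in(0,1]^m$ be safe. There are weights $\lambda_j>0$, integers $N_i=\mathcal O(1/s_i)$ and coefficients, all depending only on the structure and $s$, such that on every instance Algorithm 1 satisfies*
$$\|u^K-u^*\|_\lambda\le4^{-K}\|u^0-u^*\|_\lambda .$$

The proof is in Appendix A.2. An epoch makes at most $3N_i+1$ calls to $T_i$. If such a call takes time $s_i$ and different oracles work concurrently, an epoch takes time $\mathcal O(1)$.

**Theorem 2.** *Under Assumption 1, let $s\in[0,1]^m$, and let $u\neq0$ lie in the kernel of a system of level $s$. Suppose a call to $T_i$ takes time $s_i$ and any calls may overlap. Consider a randomized method that starts at $0$ and stops by time $t$, and whose number of calls to oracles with $s_i>0$ is bounded independently of $d$.*

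*Then there is an instance with linear oracles and a solution $u^*$, whose Gram matrix is a positive multiple of that of $u$, such that with probability at least $0.9$ the output satisfies*
$$\|C(\hat u-u^*)\|\ge\tfrac12e^{-7(t+1)}\|Cu^*\|\quad\text{for every scalar matrix }C\text{ with }n\text{ columns}.$$

The proof is in Appendix A.3. On these instances the function values $\frac12\langle v,T_iv\rangle$ add no information. The two theorems lead to the main result, proved in Appendix A.4.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\le10^{-4}$. Each upper bound below holds for suitable weights independent of $\varepsilon$ and $d$. Each lower bound holds for all weights and for randomized methods.*

*(a) If $\delta_i<1$, the optimal worst-case number of calls to $T_i$ for finding an $\varepsilon$-solution, when other calls are not counted, is*
$$\Theta\Big(\frac1{\delta_i}\log\frac1\varepsilon\Big).$$

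*(b) Let a call to $T_i$ take time $\tau_i>0$, and allow overlapping calls whose total number is bounded independently of $d$. Put $\rho=\sup\{t:t\tau\text{ is safe}\}$. If $\rho\max_i\tau_i\le1$, the optimal time is $\Theta(\rho^{-1}\log\frac1\varepsilon)$.*

*(c) If the structure is square, then for any positive $\pi_i$ with $\sum_i\pi_i=1$, one method uses $\mathcal O\big(\frac1{\pi_i\delta_i}\log\frac1\varepsilon\big)$ calls to $T_i$ for all $i$ simultaneously.*

**Remark 1.** Passing to the unweighted norm adds $\frac12\log(\lambda_{\max}/\lambda_{\min})$ to $\log\frac1\varepsilon$. So Theorem 3 also holds in that norm once $\varepsilon$ is small enough.

### 2.3 Problems that are not well-posed

Without Assumption 2, one may still be able to estimate a part $Cu^*$ of the solution, where $C$ is a scalar matrix. An example is the primal variable of a strongly convex-concave bilinear problem.

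Let $\operatorname{err}(N)$ be the infimum of those $\varepsilon$ for which some method with at most $N$ calls in total guarantees $\|C(\hat u-u^*)\|\le\varepsilon\|u^0-u^*\|$ with probability at least $\frac12$, for every instance and every solution $u^*$. Put

$$
\omega(t)=\sup\{\|Cu\|:\ \|u\|\le1,\ \mathcal Lu=0\text{ for some system }\mathcal L\text{ of level }(t,\dots,t)\}.
$$

**Theorem 4.** *Under Assumption 1, exactly one of the following holds. The constants $c,c'>0$ depend on the structure and on $C$.*

1. *$\omega(t)=0$ for some $t>0$. Then $\operatorname{err}(N)\le c'e^{-cN}$.*
2. *$\omega(t)/t^\alpha$ has a finite positive limit as $t\downarrow0$, for some rational $\alpha\ge0$. Then $cN^{-\alpha}\le\operatorname{err}(N)\le c'(N^{-1}\log N)^\alpha$ for all large $N$.*

The proof is in Appendix A.5.

## 3 Bilinear Saddle Point Problems

We now compute some distances. For a function with curvature in $[\mu,L]$, a perturbation of size $s$ changes the Hessian by a matrix of norm at most $\frac{L-\mu}2s$, whose symmetric part has norm at most $\frac{L-\mu}2s^2$. For a matrix with norm bound $L_B$, it replaces $(B,B^T)$ by $(B',B''^T)$, where
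$$\|B'-B\|,\ \|B''-B\|\le L_Bs,\qquad \|\tfrac12(B'+B'')-B\|\le L_Bs^2 .$$
With perturbed Hessians $\mathsf P,\mathsf Q$, a kernel vector for (2) satisfies

$$
\mathsf Px+B''^Ty=0,\qquad \mathsf Qy=B'x. \tag{3}
$$

### 3.1 Strongly convex-strongly concave case

Let $p,q$ have curvature in $[\mu_p,L_p]$ and $[\mu_q,L_q]$, with $\mu_p,\mu_q>0$. From (3),
$$\langle x,\mathsf Px\rangle+\langle y,\mathsf Qy\rangle=\langle y,(B'-B'')x\rangle\le2L_Bs_B\|x\|\|y\| .$$
For $s_p=\sqrt{\mu_p/L_p}$ and $s_q=\sqrt{\mu_q/L_q}$, the left side is at least $\frac12(\mu_p\|x\|^2+\mu_q\|y\|^2)$. Taking $s_B=\min\{1,\sqrt{\mu_p\mu_q}/(3L_B)\}$ forces $x=y=0$. Theorem 1 then recovers the fully separated upper bounds of [6] for this case.

### 3.2 Nonconvex composites

Let $p,q$ have curvature in $[-a_p,L_p]$ and $[-a_q,L_q]$, where all four numbers are positive. Let $B$ be square, with singular values in $[\sigma_B,L_B]$ and $\sigma_B>0$. Put
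$$\gamma_p=1-\frac{a_pL_q}{\sigma_B^2},\qquad \gamma_q=1-\frac{a_qL_p}{\sigma_B^2}.$$
Positivity of these margins is a form of the interaction dominance of Grimmer et al. [9].

**Corollary 1.** *Suppose $\gamma_p,\gamma_q>0$, $L_B\ge2\sigma_B$ and $\sqrt{L_pL_q}\ge4\sigma_B$. In the sense of Theorem 3, solving (2) takes*

$$
\Theta\Big(\frac{\sqrt{L_pL_q}}{\sigma_B\sqrt{\gamma_p\gamma_q}}\log\frac1\varepsilon\Big)\ \text{ calls of each of }\nabla p,\nabla q
$$

*and*

$$
\Theta\Big(\frac{L_B\sqrt{L_pL_q}}{\sigma_B^2\sqrt{\gamma_p\gamma_q}}\log\frac1\varepsilon\Big)\ \text{ calls of }B,B^T .
$$

*One method attains all three bounds.*

Thus one small margin $\gamma$ costs $\gamma^{-1/2}$, while two cost $\gamma^{-1}$. Substituting negative convexity parameters into the bound of [6] for $\nabla p$ would miss the factor $\gamma_q^{-1/2}$.

### 3.3 Affinely constrained minimization

Consider $\min p(x)$ subject to $B_r\cdots B_1x=c$. Let $p$ have curvature in $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu\ge4$. Let $B_j:H^{k_{j-1}}\to H^{k_j}$, where $k_{j-1}>k_j$, have singular values in $[1/\kappa_j,1]$ with $\kappa_j\ge2$.

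**Corollary 2.** *In the sense of Theorem 3(a), the optimal numbers of calls are $\Theta(\sqrt\kappa\log\frac1\varepsilon)$ for $\nabla p$ and $\Theta(\sqrt\kappa\,\kappa_1\cdots\kappa_j\log\frac1\varepsilon)$ for $B_j,B_j^T$. One method attains all of them within a factor $\mathcal O(r)$.*

Both corollaries are proved in Appendix A.6.

## 4 Discussion of the Results and Related Works

### 4.1 Lower bounds

The lower bounds of [2–6] use chains designed for one structure. Theorem 2 builds a chain from any singular perturbation. Charging each oracle its own time follows [6]. Our treatment of randomized methods adapts the reduction of Chewi et al. [10] from adaptive queries to Gaussian Krylov spaces.

### 4.2 Complexity separation

Sliding was introduced by Lan [11] and developed for saddle point problems in [1, 6, 7], among others. For sums of $m$ convex or monotone terms, the bound of [6] contains a factor $6^m$. Nguyen et al. [12] treat multiblock problems, with matching lower bounds for bilinear couplings on disjoint pairs of blocks. These methods are explicit. Theorem 1 covers arbitrary structures, but gives no closed form for its coefficients or weights and no efficient bound on arithmetic or memory.

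### 4.3 Condition numbers and algorithm design

Condition numbers were related to the distance to ill-posedness by Demmel [13] and Renegar [14]. Structured distances go back to Doyle [15]. Control methods have been used to analyze and synthesize algorithms [16, 17], and gain margins yield optimal rates for linear time-invariant methods on quadratics [18]. Theorem 3 identifies a distance that bounds oracle complexity from both sides, over all methods.

Besides [8], the proofs use Gram matrices as in performance estimation [19] and the complex ratios of scaled relative graphs [20]. The gradient case of Lemma 3 builds on Nemirovski's idea of acceleration by subspace minimization. The cut-off is modelled on Caccioppoli's inequality for elliptic equations.

### 4.4 Scope

If one map appears several times in (1), the upper bounds remain valid but the lower bounds need not. A nonbilinear convex-concave coupling $R$ is covered only as a monotone oracle, so our lower bounds then concern that larger class. Some restriction of this kind is necessary: block-smooth nonlinear couplings are polynomially harder than quadratic ones [7].

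## A Missing proofs

### A.1 Notation

Operators on $H$ act on tuples componentwise, so they commute with scalar matrices. A tuple lies in a subspace of $H$, or is orthogonal to it, if all its components do.

For tuples $u\ne0$ and $w$, define
$$\zeta(u,w)=c+\mathrm i\nu,\qquad c=\frac{\langle u,w\rangle}{\|u\|^2},\qquad \nu=\frac{\|w-cu\|}{\|u\|}.$$
Identify the plane of $u,w$ with $\mathbb C$ so that $u>0$ and $w=\zeta u$. A line suffices if $\nu=0$. The maps $v\mapsto\zeta v$ and $v\mapsto\zeta\bar v$, extended by zero, both send $u$ to $w$ and have norm $|\zeta|$. The first has symmetric part $cI$ on the plane. The second is symmetric.

Hence each difference $T_i(v)-T_i(v')$ equals $A_i(v-v')$ for a linear oracle $A_i$ of the same type. So Assumption 2 is equivalent to uniqueness in all instances.

For a matrix oracle we may assume $k\le l$, by exchanging $x$ and $y$. By the polar decomposition, the admissible matrices are exactly

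$$
B=\tfrac{1+\sigma}2U+\tfrac{1-\sigma}2V,\qquad U^TU=I,\quad\|V\|\le1. \tag{4}
$$

**Lemma 1.** *Suppose each oracle is evaluated at finitely many points, and finitely many further vectors are given. There is a subspace $H_0$ containing all these points, values and vectors, and there are oracles of the same types on $H_0$ with the same values. The dimension of $H_0$ is bounded in terms of the number of vectors involved. Linearity and the property $T_i(0)=0$ are preserved.*

*Proof.* For the first three types, restrict $T_i$ to $H_0^{k_i}$ and project its values onto $H_0^{k_i}$.

For a matrix oracle, let $\mathcal X,\mathcal Y$ be the sets of arguments of $B,B^T$. Include in $H_0$ the components of $Ux,Vx,U^Ty,UU^Ty,V^Ty$ for $x\in\mathcal X$, $y\in\mathcal Y$. Enlarge $H_0$ until $\dim H_0\ge|\mathcal Y|$; if this is impossible, take $H_0=H$ and change nothing. Replace $V$ by its compression.

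The map $U$ sends $\operatorname{span}(\mathcal X,U^T\mathcal Y)$ isometrically into the orthogonal complement of $Z=\operatorname{span}\{y-UU^Ty\}$ in $H_0^l$. Since $\dim Z\le(l-k)\dim H_0$, this restriction extends to an isometry $U_0:H_0^k\to H_0^l\ominus Z$. It satisfies $U_0x=Ux$ and $U_0^Ty=U^Ty$. Now use (4). ∎

Compression does not increase the size of a perturbation. So every unsafe $s$ has a unit kernel vector in a dimension bounded in terms of $n$. By compactness, the unsafe set is closed.

### A.2 Proof of Theorem 1

Fix $N_1,\dots,N_m$ and $K$. A *run* consists of an instance, a solution, and an arbitrary choice of all points in Algorithm 1. In each epoch we use the shifted coordinates of step 1, so $T(0)=0$ and $b=Mu^*+Ww^*$. The *Gram matrix of the run* is that of all components of $u^*,w^*,b$, the points and the answers, over all epochs.

Within an epoch, let $V_t$ be spanned by the components of $b$, the points formed at times $\le t$, and the answers available by time $t$. A run is *ideal* if the residual of each point formed at time $t$ is orthogonal to $V_t$.

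Let $P_t$ project onto $V_t$, and put $Q_t=I-P_t$. In an ideal run,
$$v=P_tu_i^*,\qquad v'=P_tw_i^*,\qquad \hat u=P_1u^* .$$
If $u^*=0$ in the first epoch of an ideal run, its Gram matrix is zero. For the points $v^\pm$, this follows from
$$0=\langle(1+N_i^{-2})v^\pm\pm T_i(v^\pm),v^\pm\rangle\ge N_i^{-2}\|v^\pm\|^2 .$$

**Lemma 2.** *The Gram matrices of runs form a closed convex cone. If a linear function $\psi$ is positive on all nonzero Gram matrices of ideal runs, then there are coefficients, allowed to depend on the epoch, for which every execution of Algorithm 1 satisfies $\psi\ge0$.*

*Proof.* Each oracle type is closed under the scaling $T\mapsto cT(\cdot/c)$, $c>0$, and under direct sums. These operations scale and add Gram matrices, so the set is a convex cone. It is closed by Lemma 1 and the Arzelà–Ascoli theorem. Let $\mathcal G$ be its compact section of trace one.

Let $\Lambda(\Gamma)$ list the inner products $\langle r_j,g\rangle$ that must vanish in an ideal run. Here $r_j$ is a component of a residual at some time $t$, and $g$ is a generator of $V_t$. The compact convex set $\{(\Lambda(\Gamma),\psi(\Gamma)):\Gamma\in\mathcal G\}$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $\beta\ge0$ and numbers $\alpha_{jg}$ with

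$$
\beta\psi+\sum_j\Big\langle r_j,\sum_g\alpha_{jg}\,g\Big\rangle>0\quad\text{on }\mathcal G. \tag{5}
$$

By compactness, (5) survives small changes of these numbers. We may therefore assume $\beta>0$. At each time there are as many residual components as new point components. We may also assume that the corresponding square submatrix of $(\alpha_{jg})$ is invertible.

Define the new points at each time by solving the equations $\sum_g\alpha_{jg}g=0$. This expresses them as fixed linear combinations of known vectors. The sum in (5) then vanishes, so $\psi\ge0$. ∎

In an ideal epoch, call block $j$ *stuck* if $\|\hat u^j-u^{*j}\|\ge\frac14\|u^{*j}\|$.

**Lemma 3.** *There is an absolute constant $c_1\ge8$ with the following property. Consider an ideal epoch with all $N_i\ge8$. Let $r$ be the norm of the part of $u^*$ in the blocks that are not stuck. Then there are a system $\mathcal L$ of level $(c_1/N_i)_i$ and a tuple $u'$ such that, for all scalar matrices $C$,*

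$$
\|u'\|\le\|u^*\|,\qquad\|\mathcal Lu'\|\le(\|M\|+\|W\|)r,\qquad\|C(\hat u-u^*)\|\le\|Cu'\|+\|C\|r .
$$

*Proof.* Put $\chi=\int_0^1Q_t\,dt$. The projections $Q_t$ commute, and $\|Q_1v\|\le\|\chi v\|\le\|v\|$ for every $v$. Since $\chi b=0$, we have $M\chi u^*+W\chi w^*=0$.

Obtain $u'$ from $\chi u^*$ by setting the non-stuck blocks to zero. Obtain $w'$ from $\chi w^*$ by setting the outputs of those blocks to zero. For a matrix oracle, the output of $x$ is $Bx$ and that of $y$ is $B^Ty$. The erased parts of $\chi u^*$ and $\chi w^*$ each have norm at most $r$. All three inequalities therefore follow once we show

$$
w_i'=(A_i+E_i)u_i',\qquad|E_i|=\mathcal O(1/N_i). \tag{6}
$$

Fix $i$ with $u_i'\neq0$; otherwise $w_i'=0$ and (6) is trivial. Write $u,w,T,N$ for $u_i^*,w_i^*,T_i,N_i$, and put $\theta=1/N$. On a stuck block, $\chi$ retains at least a quarter of the norm.

For the rest of the proof, $V_k,P_k,Q_k$ refer to time $k\theta$, and sums run over $0\le k<N$. Put
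$$\Pi_k=Q_k-Q_{k+1},\qquad X_0=\theta\sum Q_k,\qquad X_1=\theta\sum Q_{k+1},\qquad\beta_k=(2k+1)\theta^2 .$$
Then $X_0^2=\sum\beta_kQ_k$ and $X_1^2=\sum\beta_kQ_{k+1}$. Since $X_1\preceq\chi\preceq X_0\preceq X_1+\theta I$, both operators are within $\theta$ of $\chi$.

*Step 1: Lipschitz and monotone oracles.* Since $T(P_ku)\in V_{k+1}$, we have $\|Q_{k+1}w\|\le\|Q_ku\|$. Thus $\|X_1w\|\le\|X_0u\|$, and
$$\|\chi w\|\le\|\chi u\|+2\theta\|u\| .$$
If $T$ is monotone, then with $P_{-1}=0$ and $\Pi_{-1}=P_0$,
$$\langle Q_ku,w\rangle\ge\langle Q_ku,T(P_ku)\rangle=\langle\Pi_ku,T(P_ku)-T(P_{k-1}u)\rangle\ge-\|\Pi_ku\|\|\Pi_{k-1}u\| .$$
Summing with weights $\beta_k\le2\theta$ and using $\|\chi^2-X_0^2\|\le2\theta$ gives $\langle\chi u,\chi w\rangle\ge-4\theta\|u\|^2$.

So $\zeta(\chi u,\chi w)$ is within $\mathcal O(\theta)$ of the unit disc, and in the monotone case within $\mathcal O(\theta)$ of its right half. Take $A$ to be multiplication by the nearest point and $E$ to be multiplication by the difference. This gives (6).

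*Step 2: an estimate for gradient oracles.* Let $T=\nabla h$, $\ell=1+\theta^2$ and $L=\ell+1$. For either sign, put $a=\ell u\pm w$ and
$$F(v)=\tfrac\ell2\|v-u\|^2\pm\big(h(v)-h(u)-\langle w,v-u\rangle\big).$$
This function is convex and $L$-smooth, with minimum $0$ at $u$. Let $v_k$ be the point $v^\pm$ at time $k\theta$. Its residual $g_k=\nabla F(v_k)$ is orthogonal to $V_k$. Hence $F(v_k)=\Phi_k$, where $\Phi_k=\min_{V_k}F$.

Since $v_k$ and $T(v_k)$ lie in $V_{k+1}$, we have $g_k=n_k-Q_{k+1}a$ with $n_k=\Pi_kg_k$. Convexity and cocoercivity give

$$
\max\{\Phi_k,\ \|Q_{k+1}a\|^2/L\}\le\langle g_k,v_k-u\rangle=\langle Q_{k+1}a,u\rangle-\langle n_k,\Pi_ku\rangle .
$$

Put $\gamma=\langle X_1a,X_1u\rangle$ and $\varrho=\sum\beta_k\|n_k\|\|\Pi_ku\|$. Summation yields

$$
\sum\beta_k\Phi_k\le\gamma+\varrho,\qquad\|X_1a\|^2\le L(\gamma+\varrho). \tag{7}
$$

Testing $F$ at $v_k-n_k/L\in V_{k+1}$ gives $\|n_k\|^2\le2L(\Phi_k-\Phi_{k+1})$. With $\beta_{-1}=0$, we have $\beta_k^2-\beta_{k-1}^2\le4\theta^2\beta_k$. By Cauchy–Schwarz and summation by parts,

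$$
\varrho^2\le\|u\|^2\sum\beta_k^2\|n_k\|^2\le8L\theta^2\|u\|^2\sum\beta_k\Phi_k\le8L\theta^2\|u\|^2(\gamma+\varrho). \tag{8}
$$

Since $\|X_1u\|\ge\|u\|/8$, we may scale so that $\|X_1u\|=1$ and $\|u\|\le8$. Write $\zeta(X_1u,X_1w)=c+\mathrm i\nu$, and choose the sign for which $\gamma=\ell-|c|$. By (8),
$$\varrho=\mathcal O\big(\theta\sqrt{\max\{\gamma,0\}}+\theta^2\big).$$
Together with $\gamma\ge-\varrho$, this gives $|c|\le1+\mathcal O(\theta^2)$.

Let $c_0$ be the point of $[-1,1]$ nearest to $c$. Then $\gamma\le1-c_0^2+\theta^2$. Since $\|X_1a\|^2=\gamma^2+\nu^2$, inequality (7) gives
$$\nu^2\le(\ell-|c|)(1+|c|)+L\varrho\le1-c_0^2+\mathcal O\Big(\theta\sqrt{1-c_0^2}+\theta^2\Big).$$
Hence $\nu\le\sqrt{1-c_0^2}+\mathcal O(\theta)$.

Take $Av=\zeta_0\bar v$ with $\zeta_0=c_0+\mathrm i\min\{\nu,\sqrt{1-c_0^2}\}$. This is a symmetric contraction, and $e=X_1w-AX_1u$ satisfies

$$
\|e\|=\mathcal O(\theta)\|u\|,\qquad|\langle e,X_1u\rangle|=\mathcal O(\theta^2)\|u\|^2. \tag{9}
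$$

*Step 3: an estimate for matrix oracles.* Here $u=(x,y)$, and we take $A=T$. Put
$$S_k=Q_kw-AQ_ku=AP_ku-P_kw .$$
By the choice of answers, $S_k$ and $AS_k$ lie in $V_{k+1}$. The $y$-part of $S_k$ is $S_k^y=Q_kBx-BQ_kx$, so
$$\langle S_l^y,S_k^y\rangle=\langle S_l^y,Q_kBx\rangle-\langle B^TS_l^y,Q_kx\rangle .$$
This vanishes for $l<k$. For $l=k$ we may replace $Q_k$ by $\Pi_k$, which gives $\|S_k^y\|\le\|\Pi_kBx\|+\|\Pi_kx\|$. Therefore
$$\Big\|\sum S_k^y\Big\|^2=\sum\|S_k^y\|^2\le4\|x\|^2 ,$$
and likewise with $x$ and $y$ exchanged.

Next, $\langle S_k,Q_lu\rangle=0$ for $l>k$. For $l<k$, symmetry of $A$ gives $\langle S_k,Q_lu\rangle=\langle Q_ku,AP_lu\rangle=0$. So $e=X_0w-AX_0u=\theta\sum S_k$ satisfies

$$
\|e^y\|\le2\theta\|x\|,\quad\|e^x\|\le2\theta\|y\|,\quad|\langle e,X_0u\rangle|=\theta^2\Big|\sum\langle S_k,\Pi_ku\rangle\Big|\le4\theta^2\|x\|\|y\|. \tag{10}
$$

*Step 4: passing to $\chi$.* Let $X$ be the operator in (9) or (10), and put $D=\chi-X$. Define
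$$e'=\chi w-A\chi u=e+Dw-ADu .$$
The operators $A,D,X$ are symmetric and $DX=XD$. Hence
$$\langle e',\chi u\rangle=\langle e,Xu\rangle+\langle e+e',Du\rangle .$$
As $\|D\|\le\theta$, the bounds (9) and (10) hold for $e',\chi$ in place of $e,X$, with larger absolute constants.

For a gradient oracle, let $E$ be multiplication by $\zeta(\chi u,e')$. This proves (6).

For a matrix oracle, suppose first that both blocks of $u_i'$ are nonzero. Let $\bar x,\bar y$ be the unit vectors along $\chi x,\chi y$. Put $f=e'^y/\|\chi x\|$ and $g=e'^x/\|\chi y\|$. Let $f^\perp$ and $g^\perp$ be their parts orthogonal to $\bar y$ and $\bar x$, respectively. Set
$$E_1=f\bar x^T-\bar y(g^\perp)^T,\qquad E_2=\bar yg^T-f^\perp\bar x^T .$$
Then $E\chi u=e'$ and $\|E\|=\mathcal O(\theta)$, while
$$\|E_1+E_2\|=|\langle f,\bar y\rangle+\langle g,\bar x\rangle|=\mathcal O(\theta^2).$$
If only the $x$-block of $u_i'$ is nonzero, take $E_1=-E_2=f\bar x^T$. The remaining case is symmetric. ∎

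**Proof of Theorem 1.** Take $N_i=\lceil c_1/s_i\rceil$ and $K=1$. Define linear functions of the Gram matrix by
$$f_j=\tfrac1{16}\|u^{*j}\|^2-\|\hat u^j-u^{*j}\|^2 .$$
Suppose an ideal run has $f_j\le0$ for all $j$. Then all blocks are stuck, so $r=0$ in Lemma 3. Safety gives $u'=0$, and hence $\hat u=u^*$. Since all blocks are stuck, $u^*=0$.

Thus $(f_j)_j$ maps the compact convex set of ideal Gram matrices of trace one to a set disjoint from the nonpositive orthant. Separation gives $\lambda\ge0$ with $\psi=\sum_j\lambda_jf_j>0$ on these Gram matrices. By compactness we may take all $\lambda_j>0$.

Lemma 2 now gives an epoch that contracts the error in $\|\cdot\|_\lambda$ by a factor of 4. The shift in step 1 preserves the oracle types, so this epoch can be repeated. ∎

### A.3 Proof of Theorem 2

For a Laurent polynomial $A(z)=A_-z^{-1}+A_0+A_+z$ with real matrix coefficients and a real orthogonal matrix $S$, write
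$$A(S)=A_-\otimes S^T+A_0\otimes I+A_+\otimes S .$$

**Lemma 4.** *Let $\dim H\ge2$ and $w=(A+E)u$, where $A$ is a linear oracle and $|E|\le s\le1$. For every $\theta>0$ with $\theta\ge6s$, there is such a polynomial with $A(e^\theta)u=w$, for which every $A(S)$ is an oracle of the same type as $A$.*

*Proof.* By diagonalizing $S$ over $\mathbb C$, it suffices to check norm bounds, symmetry and monotonicity for $|z|=1$. For a Lipschitz oracle, take $A(z)=e^{-\theta}z(A+E)$.

For the other types, we use real scalar Laurent polynomials $g,h$ with $|g|^2+|h|^2\le1$ on the circle, numbers $\alpha,\beta\in[-1,1]$, and

$$
Z(z)=\begin{pmatrix}1&0\\0&\alpha\end{pmatrix}\begin{pmatrix}g(z)&h(1/z)\\h(z)&-g(1/z)\end{pmatrix}\begin{pmatrix}1&0\\0&\beta\end{pmatrix}.
$$

On the circle the middle factor has orthogonal columns, so $\|Z\|\le1$. We let $Z$ act between specified planes and extend it by zero.

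Suppose $|c_0|\le1$, $|c-c_0|\le4s^2$ and $|\Delta|\le4s$. Put $g_0=c/\cosh\theta$ and $g_1=\Delta/\sinh\theta$, and define

$$
g=g_0\frac{z+z^{-1}}2+g_1\frac{z-z^{-1}}2,\qquad h=\sqrt{1-g_0^2}\,\frac{z+z^{-1}}2+\sqrt{1-g_1^2}\,\frac{z-z^{-1}}2 .
$$

Since $\sinh\theta\ge6s$, we have $\cosh^2\theta-c^2\ge1-c_0^2$ and $\sinh^2\theta-\Delta^2\ge16s^2$. So the coefficients are real, $|g|^2+|h|^2=1$ on the circle, and

$$
g(e^{\pm\theta})=c\pm\Delta,\qquad h(e^\theta)\ge\sqrt{1-c_0^2}+4s. \tag{11}
$$

By linearity we may assume that each block of $u$ is a unit vector. A zero block imposes no condition and may be replaced by any unit vector.

*Gradient oracle.* Write $w=cu+\nu u^\perp$, with $u^\perp$ a unit vector orthogonal to $u$ and $\nu\ge0$. For $c_0=\langle u,Au\rangle$, we have $|c-c_0|\le s^2$ and $\nu\le\sqrt{1-c_0^2}+s$. Use (11) with $\Delta=0$ and $\alpha=\beta=\nu/h(e^\theta)$. In the basis $u,u^\perp$, the matrix $Z$ is Hermitian on the circle and $Z(e^\theta)u=w$.

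*Monotone oracle.* In the same basis, $c\ge-s$ and $c^2+\nu^2\le(1+s)^2$.

If $c\ge0$, take $g=c(1+z)/(1+e^\theta)$, $h=\nu e^{-\theta}z$ and $\alpha=-\beta=1$. On the circle, $|g|^2+|h|^2\le1$, and the Hermitian part of $Z$ is $(\operatorname{Re}g)I\succeq0$.

If $c<0$, use (11) with the triple $(c_0,c,\Delta)$ replaced by $(0,0,c)$, and take $\alpha=-\beta=\nu/h(e^\theta)$. Then $Z$ is skew-Hermitian on the circle. In both cases $Z(e^\theta)u=w$.

*Matrix oracle.* Keep $U$ in (4) and replace $V$ by $Z(z)$. This defines $B(z)$, and the oracle is $(x,y)\mapsto(B(1/z)^Ty,B(z)x)$. With $\eta=2/(1-\sigma)\le4$, we need
$$Z(e^\theta)x=(V+\eta E_1)x,\qquad Z(e^{-\theta})^Ty=(V+\eta E_2)^Ty .$$
Write the right sides as $(c+\Delta)y+\nu_1y^\perp$ and $(c-\Delta)x+\nu_2x^\perp$. For $c_0=\langle y,Vx\rangle$, we have $|c-c_0|\le4s^2$, $|\Delta|\le4s$ and $0\le\nu_1,\nu_2\le\sqrt{1-c_0^2}+4s$. Use (11), with $Z$ acting from the basis $x,x^\perp$ to the basis $y,y^\perp$, and take $\alpha=\nu_1/h(e^\theta)$, $\beta=\nu_2/h(e^\theta)$. ∎

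**Proof of Theorem 2.** *The chain.* Let the kernel vector $u$ have components in $H_0$. Taking a direct sum if necessary, assume $\dim H_0\ge2$. Put $w_i=(A_i+E_i)u_i$, so that $Mu+Ww=0$.

Choose $\xi\in(0,0.1]$ no larger than any positive $s_i$, and put $\ell_i=\lceil6s_i/\xi\rceil\le7s_i/\xi$. If $s_i>0$, take $A_i(z)$ from Lemma 4 with $\theta=\xi\ell_i$. If $s_i=0$, take $A_i(z)=A_i$.

Let $S$ be the cyclic shift on $\mathbb R^R$, with $(Sv)_j=v_{j-1}$, and let $\phi_j=e^{-\xi j}$ for $0\le j<R$. Define
$$T_i=A_i(S^{\ell_i}),\qquad u^*=u\otimes\phi,\qquad b=Mu^*+WT(u^*) .$$
Let $J_t$ be the set of positions at cyclic distance at most $7(t+1)/\xi$ from $0$. Outside $J_0$, the shifts $S^{\pm\ell_i}$ multiply $\phi_j$ by $e^{\pm\xi\ell_i}$. Hence $b$ is supported on $J_0$. For large $R$,

$$
\|\phi|_{J_t^c}\|\ge0.9\,e^{-7(t+1)}\|\phi\|. \tag{12}
$$

*Hiding the chain.* Let $O$ be a Haar orthogonal matrix on $\mathbb R^R\otimes\mathbb R^D$. Replace $S$ by $O(S\otimes I)O^T$ and $\phi$ by $O(\phi\otimes e_1)$. Oracles with $s_i=0$ do not depend on $O$. In a basis of $H_0$, every query is a tuple of vectors $v\in\mathbb R^R\otimes\mathbb R^D$.

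We give the method everything except $O$, together with the following information:

- initially, $O(e_j\otimes e_1)$ for $j\in J_0$;
- when a call with $s_i>0$ starts, $O^Tv$ for each vector $v$ in the query;
- when that call ends, $O(S^{\pm\ell_i}\otimes I)O^Tv$;
- after it stops, $O^Tv$ for each vector $v$ in its output.

This determines $b$ and all answers. At each moment, the revealed information is the restriction of $O$ to a subspace $\mathcal Z$. By induction and Haar invariance, conditionally on the history and the random seed, $O$ maps $\mathcal Z^\perp$ onto $(O\mathcal Z)^\perp$ by a uniformly random isometry.

So revealing $O^Tv$ either leaves $\mathcal Z$ unchanged or adds a uniformly random direction of $\mathcal Z^\perp$. We may generate this step by adding a fresh standard Gaussian $R\times D$ matrix to the generators of $\mathcal Z$. At most $n_0$ such matrices are needed, with $n_0$ independent of $D$. Let $Y\subset\mathbb R^D$ be the span of the rows of all $n_0$ of them.

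A call of duration $s_i$ shifts positions by at most $\ell_i\le7s_i/\xi$. Induction over the events therefore shows that at time $t$,
$$\mathcal Z\subset(\mathbb R^{J_t}\otimes e_1)+(\mathbb R^R\otimes Y) .$$
The projection onto $\mathbb R^{J_t^c}\otimes Y^\perp$ thus annihilates $O^Tv$ for every output vector $v$. Hence, for all $C$,
$$\|C(\hat u-u^*)\|\ge\|Cu\|\,\|\phi|_{J_t^c}\|\,\|P_{Y^\perp}e_1\| .$$
Since $\mathbb E\|P_Ye_1\|^2\le Rn_0/D$, the last factor is at least $0.9$ with probability at least $0.9$ when $D$ is large. Combine this with (12) and $\|Cu^*\|=\|Cu\|\|\phi\|$. Averaging over $O$ gives a fixed instance. ∎

### A.4 Proof of Theorem 3

If $s\in[0,1]^m$ is unsafe, apply Theorem 2 with the diagonal matrix $C$ that defines $\|\cdot\|_\lambda$. Finding an $\varepsilon$-solution then requires time at least $\frac17\log\frac1{2\varepsilon}-1$, which is $\Omega(\log\frac1\varepsilon)$ for $\varepsilon\le10^{-4}$.

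*(a)* Since the unsafe set is closed, the level with $s_i=\delta_i$ and all other entries zero is unsafe. This gives the lower bound. The level with $s_i=\delta_i/2$ and sufficiently small positive other entries is safe. Theorem 1 gives the upper bound.

*(b)* Apply Theorem 2 to $\rho\tau$ and Theorem 1 to $\rho\tau/2$, and rescale time.

*(c)* By Theorem 1, it suffices to show that $s_i=\pi_i\delta_i/24$ is safe. Suppose it is not. Apply Lemma 4 to a kernel vector, with $\theta_i=\pi_i\delta_i/4$. The Laurent polynomial
$$f(z_1,\dots,z_m)=\det\big(M+W\operatorname{diag}A_i(z_i)\big)$$
then vanishes at $z_i=e^{\theta_i}$.

View complex matrices as real matrices of twice the dimension. Then $A_i(e^{\mathrm i\varphi})$ is an oracle of type $i$, so its Fourier coefficients have norm at most 1. For $0\le t\le\delta_i/4$, the difference $A_i(e^{t+\mathrm i\varphi})-A_i(e^{\mathrm i\varphi})$ has norm at most $2\sinh t$. For gradient and matrix oracles $A_-=A_+^T$, so its symmetric part has norm at most $2(\cosh t-1)$. In every case its size is at most $3t<\delta_i$.

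Hence $f\ne0$ whenever $0\le\log|z_i|\le\delta_i/4$ and all other $|z_j|$ equal 1.

The *amoeba* of $f$ is the image of its zero set under $z\mapsto(\log|z_i|)_i$. For a nonzero Laurent polynomial, every connected component of the complement of the amoeba is convex [21, Chapter 6]. The $m$ coordinate segments just described lie in one component. That component therefore contains $(\pi_i\delta_i/4)_i$, a contradiction. ∎

### A.5 Proof of Theorem 4

Define $\omega(t,\eta)$ like $\omega(t)$, with $\|\mathcal Lu\|\le\eta$ in place of $\mathcal Lu=0$. By Lemma 1, the supremum can be restricted to bounded dimension. So $\omega(t,\eta)$ is semialgebraic by the Tarski–Seidenberg theorem, and $\omega(t,\eta)\downarrow\omega(t)$ as $\eta\downarrow0$ by compactness.

Near $0^+$, a semialgebraic function of one variable either vanishes or is asymptotic to a nonzero multiple of a rational power [22]. Since $\omega$ is bounded and nondecreasing, exactly one of the two cases occurs.

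Theorem 2 with $s_i=1/N$ and time 1 gives $\operatorname{err}(N)\ge\frac12e^{-14}\omega(1/N)$. This proves the lower bound.

For the upper bounds, fix $t,\eta\in(0,1)$. Take $N_i=\lceil c_1/t\rceil$ and $K=2m\lceil\log_4(1/\eta)\rceil+1$. Consider an ideal run with $\|u^0-u^*\|=1$. Each epoch applies an orthogonal projection to the error. So neither the block errors nor $\|C(u^k-u^*)\|$ increase.

A block can have error above $\eta$ and fail to be stuck in at most $\lceil\log_4(1/\eta)\rceil$ epochs. There are at most $2m$ blocks, so some epoch has $r\le\sqrt{2m}\,\eta$. By Lemma 3, for a constant $a>0$ depending on the structure and $C$,
$$\|C(u^K-u^*)\|\le\beta(t,\eta):=\omega(t,a\eta)+a\eta .$$
Apply Lemma 2 to
$$\psi=4\beta(t,\eta)^2\|u^0-u^*\|^2-\|C(u^K-u^*)\|^2 .$$
This gives a method with error at most $2\beta(t,\eta)$ and $\mathcal O(m^2t^{-1}\log(2/\eta))$ calls.

In case 1, fix $t$ with $\omega(t)=0$. Then $\beta(t,\eta)$ is semialgebraic in $\eta$ and tends to zero, so it is bounded by a positive power of $\eta$ near zero. This gives geometric decay.

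In case 2, the function $\eta(t)=\frac12\sup\{\eta\le1:\beta(t,\eta)\le2\omega(t)\}$ is positive and semialgebraic. It is therefore at least a fixed power of $t$ near zero. So a constant multiple of $t^{-1}\log(1/t)$ calls gives error at most $4\omega(t)$, which is the claim. ∎

### A.6 Proofs of Corollaries 1 and 2

Both structures are square. By Theorem 3, it suffices to estimate the individual distances. The safety arguments below include level zero, so they also prove well-posedness.

**Proof of Corollary 1.** Rescale $x$ and $y$ reciprocally so that $L_p=L_q=L$. Write $\sigma=\sigma_B$ and $\delta=\sigma\sqrt{\gamma_p\gamma_q}/L\le\frac14$. Note that $a_p,a_q\le L/16$.

Let $D_p,D_q$ be the closed discs with diameters $[-a_p,L]$ and $[-a_q,L]$. By Appendix A.1, these are exactly the complex ratios by which an unperturbed Hessian can act on a vector. Under $\zeta\mapsto-\sigma^2/\zeta$, the set $D_q\setminus\{0\}$ maps onto the complement of the open disc $D'$ with diameter $(-\sigma^2/L,\sigma^2/a_q)$.

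The left and right gaps between $D_p$ and $D'$ are
$$g_-=\gamma_p\sigma^2/L,\qquad g_+=L\gamma_q/(1-\gamma_q) .$$
Comparing centres and radii, the translate $D_p+\epsilon_1+\mathrm i\epsilon_2$ lies in $D'$ exactly when

$$
\epsilon_2^2<(g_-+\epsilon_1)(g_+-\epsilon_1). \tag{13}
$$

*The bound $\delta_p\ge\delta/3$.* Perturb only $p$, with size at most $\delta/3$. A nonzero solution of (3) has $x\ne0$ and $x=-B^{-1}\mathsf QB^{-T}\mathsf Px$. The symmetric matrix $\sigma^2B^{-1}\mathsf QB^{-T}$ has spectrum in $[-a_q,L]$. Hence $\zeta(x,\mathsf Px)\notin D'$.

On the other hand, this ratio lies in a translate of $D_p$ with
$$|\epsilon_1|\le L\delta^2/9\le\min\{g_-,g_+\}/9,\qquad|\epsilon_2|\le L\delta/3\le\sqrt{g_-g_+}/3 .$$
These values satisfy (13), a contradiction.

*The bound $\delta_p\le3\delta$.* Take $H=\mathbb C$ and $B=\sigma I$. Any translation that violates (13) produces a kernel vector. If $\gamma_q\le\frac12$, translate by $\mathrm i\sqrt{g_-g_+}$, which has size at most $2\sqrt2\,\delta$. Otherwise translate by $-g_-$, which has size at most $2\delta$. By symmetry, $\delta_q=\Theta(\delta)$ as well.

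*The bound $\delta_B=\Omega(\delta\sigma/L_B)$.* Perturb only $B$, with size $s$, and put $\eta=sL_B/\sigma$. Assume $\eta\le\frac12$. Write $B'=B(I+Z_1)$ and $B''=B(I+Z_2)$. Then $\|Z_j\|\le\eta$ and $\|Z_1+Z_2\|\le2\eta^2$. The substitution $x\mapsto(I+Z_1)x$ turns (3) into a system with unperturbed $B$ and Hessian
$$(I+Z_2^T)^{-1}\mathsf P(I+Z_1)^{-1}=\mathsf P+(Z_1^T\mathsf P-\mathsf PZ_1)+\mathcal O(L\eta^2) .$$
The middle term is skew-symmetric. So this is a perturbation of $p$ of size $\mathcal O(\eta)$, and the bound on $\delta_p$ applies.

*The bound $\delta_B\le2\delta\sigma/L_B$.* On $\mathbb C$, take $B=\sigma$ and $B'=B''^T=\sigma(1+\mathrm it)$. This perturbation has size $t\sigma/L_B$. A kernel vector exists if $(1+\mathrm it)^{-2}D_p\not\subset D'$, that is, if $D_p$ rotated by $2\arctan t$ is not contained in $(1+t^2)D'$.

Before rotation, the product of the gaps between these two discs is $\sigma^4(\gamma_p+t^2)(\gamma_q+t^2)/(La_q)$. Rotation increases the squared distance between their centres by $t^2\sigma^2(L-a_p)(L-a_q)/(La_q)$. So containment fails if
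$$t^2(L-a_p)(L-a_q)\ge\sigma^2(\gamma_p+t^2)(\gamma_q+t^2) .$$
For $t=2\delta$, the left side is at least $3\sigma^2\gamma_p\gamma_q$. The right side is at most $\sigma^2(\gamma_p\gamma_q+3t^2)\le2\sigma^2\gamma_p\gamma_q$. ∎

**Proof of Corollary 2.** A kernel vector consists of vectors $x_l,y_l$ with
$$x_l=B_l'x_{l-1},\qquad y_{l-1}=B_l''^Ty_l,\qquad x_r=0,\qquad y_0=-\mathsf Px_0 .$$

If only $p$ is perturbed, these relations give $\langle x_0,\mathsf Px_0\rangle=0$. When $s^2<2\mu/(L-\mu)$, this forces $x_0=0$, and then all the vectors vanish. At equality, take $\mathsf P=0$, $0\neq x_0\in\ker B_1$ and all $y_l=0$. Thus $\delta_p=\sqrt{2/(\kappa-1)}<1$.

Now perturb only $B_j$, and put $K_j=\kappa_1\cdots\kappa_j$. If $s<1/(4\sqrt\kappa K_j)$, then $\|x_{j-1}\|\le\|x_0\|$ and $\|y_j\|\le2K_j\|\mathsf Px_0\|$. Telescoping $\langle x_l,y_l\rangle$ gives
$$\frac{\|x_0\|\|\mathsf Px_0\|}{\sqrt\kappa}\le\langle x_0,\mathsf Px_0\rangle=\langle y_j,(B_j'-B_j'')x_{j-1}\rangle\le4sK_j\|x_0\|\|\mathsf Px_0\| .$$
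So $x_0=0$, and again all the vectors vanish.

Conversely, let $s=\sqrt{2/\kappa}/K_j$, and fix orthonormal vectors $e_1,e_2$ in each space. Take $x_0=e_1$ and
$$\mathsf Pe_1=2\mu e_1+\sqrt{\mu L/2}\,e_2 .$$
An admissible Hessian with this value exists because $\mu L/2\le\mu(L-2\mu)$.

For $l<j$, let $B_l$ and $B_l^T$ act as $\operatorname{diag}(1,1/\kappa_l)$ on these planes. Then $x_{j-1}=e_1$, and $y_{j-1}$ is parallel to $2se_1+e_2/\kappa_j$.

Let the first row of $B_j$ be $se_1+e_2/\kappa_j$. Let its other rows be orthonormal and orthogonal to $e_1,e_2$. Subtract $se_1$ from the first row to get $B_j'$, and add it to get $B_j''$. This perturbation has size $s$. It gives $x_j=0$, and $y_{j-1}$ lies in the range of $B_j''^T$.

For $l>j$, choose $B_l$ with orthonormal rows whose span contains $y_{l-1}$. This yields a nonzero kernel vector. Hence $\delta_{B_j}=\Theta\big(1/(\sqrt\kappa K_j)\big)$. ∎
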